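\documentclass[11pt,leqno]{amsart}
\usepackage{amsmath,amssymb,mathrsfs,geometry,enumitem}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{example}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\scrF}{\mathscr{F}}
\newcommand{\scrT}{\mathscr{T}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\fmax}{{\Box\hspace{-.55em}\lor}}
\renewcommand{\epsilon}{\varepsilon}

\title[The spectral maximum of polynomials in semicircular variables]{Exact laws and rates of convergence for the spectral maximum of polynomials in semicircular variables}
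\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $X_1,\dots,X_n$ be real Borel functions of self-adjoint polynomials in a free semicircular system. We determine the distribution of their spectral maximum, with no independence assumption on the $X_i$. It is the free max-convolution of the marginal distributions unless two of the polynomials satisfy an explicit intertwining relation, and in general it is given by an integral of ranks of modules of polynomials. In particular, the law of the spectral maximum of a centered semicircular family with unit variances does not depend on the correlations, provided that no two members have correlation $\pm1$. The rates of convergence to the free extreme value distributions known for free samples hold unchanged for polynomial filters of nondegenerate stationary semicircular sequences. On the other hand, there are $2^k$ identically distributed, pairwise non-commuting polynomials whose maximum has the law of the maximum of only $k+1$ free copies.
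\end{abstract}

\maketitle

\section{Introduction}

\subsection{Classical extreme value theory}
The limit laws for maxima of independent, identically distributed random variables are the Gumbel, Fr\'echet and Weibull distributions, which we write as $\Phi_\gamma$ with $\gamma=0$, $\gamma>0$ and $\gamma<0$. A large part of extreme value theory asks what remains of this picture for dependent samples. The basic example is a stationary standard Gaussian sequence with covariances $r_k$. Berman \cite{B64} showed that the Gumbel limit survives if $r_k\log k\to0$, and Mittal and Ylvisaker \cite{MY75} showed that the limit changes if $r_k\log k$ tends to a positive constant. For functions of several consecutive terms, large values can occur in clusters, and this reduces the effective sample size \cite{L83}. For finite $n$ the law of the maximum depends on all the correlations, and they enter the error bounds obtained by Stein's method \cite{HJ90}.

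\subsection{Free extreme value theory}
Let $X_1,\dots,X_n$ be self-adjoint operators affiliated with a tracial $W^*$-probability space $(\calM,\tau)$. We write $\I_B$ for the indicator function of a set $B$, and $\scrF_X(x):=\tau(\I_{(-\infty,x]}(X))$. The \emph{spectral maximum} is determined by
$$
\I_{(x,\infty)}(X_1\lor\dots\lor X_n)=\I_{(x,\infty)}(X_1)\lor\dots\lor\I_{(x,\infty)}(X_n),\qquad x\in\R.
$$
Ben Arous and Voiculescu \cite{BV06} proved that freely independent variables satisfy
\begin{equation}\label{freemax}
\scrF_{X_1\lor\dots\lor X_n}=\max\{\scrF_{X_1}+\dots+\scrF_{X_n}-(n-1),\,0\}.
\end{equation}
The right-hand side is the \emph{free max-convolution}, written $U^{\fmax n}$ when all $\scrF_{X_i}$ equal $U$. They also found the limit laws of
\begin{equation}\label{Wn}
W_n:=\frac{X_1\lor\dots\lor X_n-b_n}{a_n},\qquad a_n>0,\ b_n\in\R.
\end{equation}
These are $\Psi_0(x)=1-e^{-x}$ on $[0,\infty)$, $\Psi_\gamma(x)=1-x^{-\gamma}$ on $[1,\infty)$ for $\gamma>0$, and $\Psi_\gamma(x)=1-|x|^{-\gamma}$ on $[-1,0]$ for $\gamma<0$. Point processes and matrix models for these laws were constructed in \cite{BK10} and \cite{BC10}. Ueda \cite{U21} used Stein's method to bound the Kolmogorov distance $d_K(\scrF_{W_n},\Psi_\gamma):=\sup_x|\scrF_{W_n}(x)-\Psi_\gamma(x)|$, and obtained the bound $1/n$ for $U=\Phi_\gamma$.

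These results concern free or asymptotically free samples. It was observed in \cite{BV06} that \eqref{freemax} only needs the spectral projections $p_i$ to be in \emph{general position}, that is, $\tau(\bigvee_ip_i)=\min\{1,\sum_i\tau(p_i)\}$. Without freeness, general position has been proved for two projections under regularity conditions from liberation theory, for instance when one of them is rotated by a free unitary Brownian motion (\cite{V99}, \cite{CK14}). It cannot be deduced from general position in matrix models, because the trace of a join can drop in the limit. The strong Atiyah property (\cite{SS15}, \cite{MSY23}) computes the kernels of matrices of polynomials, but it does not cover spectral projections of intervals.

\subsection{Main result}
We study the free counterpart of the Gaussian setting. Let $s_1,\dots,s_d$ be free standard semicircular variables, and let $\calA:=\C\langle s_1,\dots,s_d\rangle$. We consider any family
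\begin{equation}\label{family}
X_i=\phi_i(P_i),\qquad i=1,\dots,n,
\end{equation}
where $P_i\in\calA$ is nonconstant and self-adjoint and $\phi_i:\R\to\R$ is Borel. The number $n$ may be much larger than $d$, and the marginal distributions can be prescribed arbitrarily by choosing the $\phi_i$.

Call a nonconstant self-adjoint $Z\in\calA$ \emph{primitive} if it is not of the form $g(Q)$ with $Q\in\calA$, $g\in\C[t]$ and $\deg g\ge2$. Every nonconstant self-adjoint $P$ is a real polynomial in a primitive element, its \emph{root}, which is unique up to a real affine map. Two primitive elements $Z,\tilde Z$ are \emph{related} if
\begin{equation}\label{related}
Zu=u(a\tilde Z+b)\quad\text{for some }u\in\calA\setminus\{0\},\ a\in\R\setminus\{0\},\ b\in\R.
\end{equation}
This is an equivalence relation. Two polynomials are called related if their roots are related.

Choose representatives $Z_1,\dots,Z_m$ of the classes of the roots of $P_1,\dots,P_n$, and let $N_1,\dots,N_m$ be the corresponding partition of $\{1,\dots,n\}$. By \eqref{related} there are nonzero $u_i\in\calA$ and real Borel functions $f_i$ such that
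\begin{equation}\label{normalform}
\I_B(X_i)\,u_i=u_i\,\I_B(f_i(Z_\alpha)),\qquad i\in N_\alpha,\quad B\subset\R\text{ Borel}.
\end{equation}
Let $\mu_\alpha$ be the law of $Z_\alpha$. For $J\subset N_\alpha$, let $\rk_\alpha(J)$ be the rank of the right $\C[Z_\alpha]$-module $\sum_{i\in J}u_i\,\C[Z_\alpha]$.

\begin{thm}\label{main}
For every family \eqref{family} and every $x\in\R$,
\begin{equation}\label{mainformula}
\scrF_{X_1\lor\dots\lor X_n}(x)=\max\Big\{0,\ 1-\sum_{\alpha=1}^m\int_\R\rk_\alpha\big(\{i\in N_\alpha:f_i(t)>x\}\big)\,d\mu_\alpha(t)\Big\}.
\end{equation}
In particular, \eqref{freemax} holds if $P_1,\dots,P_n$ are pairwise unrelated.
\end{thm}

Thus dependence affects the maximum only through exact algebraic identities. Non-proportional linear forms are unrelated, so the free version of Berman's theorem needs no decay of correlations and is exact for every $n$. For a centered semicircular family with unit variances and $|\tau(X_iX_j)|<1$ for $i\ne j$, we obtain, with a suitable normalization,
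$$
d_K(\scrF_{W_n},\Psi_{-3/2})=\frac3{40}\Big(\frac{3\pi}{2n}\Big)^{2/3}+O(n^{-4/3}).
$$
Likewise, the estimates of \cite{U21} hold without an additional term for $X_i=\phi(P(g_i,\dots,g_{i+k}))$, where $\{g_i\}_i$ is any stationary semicircular sequence with nonsingular covariance matrices (Corollary \ref{rates}). The ranks in \eqref{mainformula} are needed even for pairwise non-commuting variables: Example \ref{cluster} has $n=2^k$ such variables and effective sample size $k+1$.

The proof of Theorem \ref{main} goes as follows. Suppose that the spectral subspaces do not span the whole space and satisfy an unexpected linear relation. Differentiating this relation gives an infinite-dimensional space of relations. We recombine them so that different spectral values contribute almost orthogonally, and the absolute continuity proved in Section 3 then shows that they have no common nonzero solution. Placing a derivative between a left and a right kernel is a device of Mai, Speicher and Weber \cite{MSW17}; see also \cite{CS16}. The recombination is inspired by Forster's radial isotropic position \cite{F02}. Section 4 proves Theorem \ref{main}, and Section 5 gives the rates, the examples and an application to random matrices.

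\section{Preliminary}

Let $\calM:=W^*(s_1,\dots,s_d)$ act on $L^2:=L^2(\calM,\tau)$ by left multiplication. Inner products are linear in the first variable. Dimensions of closed right $\calM$-submodules and ranks of operators are von Neumann dimensions and ranks. Products of unbounded operators are taken in the algebra of operators affiliated with $\calM$. The algebra $\calA$ is the free algebra on $s_1,\dots,s_d$, and we use the following known facts.

\begin{enumerate}[label=(F\arabic*)]
\item\label{F1} The centralizer of a nonconstant element of $\calA$ is $\C[Q]$ for some $Q\in\calA$ \cite{Be69}. If $Z$ is primitive, then $Z-t$ is irreducible for all but finitely many $t\in\C$ \cite[Theorem A]{Vo20}.
\item\label{F2} If two principal right ideals of $\calA$ have nonzero intersection, then their sum and their intersection are principal. If $f,g\ne0$ and $\calA/f\calA\cong\calA/g\calA$ as right modules, then $f\oplus1=V_1(g\oplus1)V_2$ with $V_1,V_2\in GL_2(\calA)$ \cite[Sections 0.5, 2.3 and 2.5]{C06}.
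\item\label{F3} If $f\in\calA$ is nonconstant, then $Y\mapsto\det f(Y)$ is nonconstant on $M_N(\C)^d$ for all large $N$ \cite[Lemma 2.4]{Vo20}.
\item\label{F4} A nonzero element of $\calA$ is injective and has dense range. A nonconstant self-adjoint element has an absolutely continuous law \cite[Theorem 1.1]{SS15}.
\item\label{F5} A matrix in $M_2(\calA)$ of von Neumann rank one is the product of a column and a row over $\calA$ \cite[Theorem 1.1]{MSY23}.
\end{enumerate}
The centralizer of a self-adjoint polynomial is closed under $*$, so its generator in \ref{F1} can be taken self-adjoint. This gives the existence and uniqueness of roots.

Fix a primitive $Z$ with law $\mu$. Order the words by length and then lexicographically, and let $z$ be the leading word of $Z$. Let $\calB_Z$ be the set of words which do not end with $z$. Every word is uniquely of the form $wz^k$ with $w\in\calB_Z$ and $k\ge0$, and this is the leading word of $wZ^k$. Hence $\calB_Z$ is a basis of $\calA$ as a right $\C[Z]$-module. It contains all words of length less than $\deg Z$. For $a=\sum_{w\in\calB_Z}w\,a_w(Z)$ we put
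$$
a[t]:=\sum_{w\in\calB_Z}a_w(t)\,w.
$$
Then $a[t]=0$ if and only if $a\in\calA(Z-t)$. If $a_1,\dots,a_k$ are independent over $\C[Z]$, then $a_1[t],\dots,a_k[t]$ are linearly independent for all but finitely many $t$.

For $\eta\in L^2$, let $t\mapsto\psi_t(\eta)$ be the Lebesgue density of the complex measure $B\mapsto\tau(\I_B(Z)\eta)$. We choose versions which are linear on $\calA$. The density of $\mu$ is $\rho(t):=\psi_t(1)$, and the conditional expectation $E_Z(\eta)$ onto $W^*(Z)$ is the function $\psi_t(\eta)/\rho(t)$ of $Z$. For bounded Borel $g$ we have $\psi_t(g(Z)\eta)=\psi_t(\eta g(Z))=g(t)\psi_t(\eta)$ almost everywhere.

Let $\partial_j:\calA\to\calA\otimes\calA$ be the derivation with $\partial_js_k=\delta_{jk}1\otimes1$. Let $D_j$ be the $j$-th right annihilation operator in the Fock space realization of $L^2$. Then $\|D_j\|=1$ and $[D_j,s_k]\eta=\delta_{jk}\tau(\eta)1$ (cf.\ the dual systems of \cite{V98}). Therefore
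\begin{equation}\label{comm}
[D_j,a]\eta=\sum b\,\tau(\eta c)\qquad\text{if }a\in\calA\text{ and }\partial_ja=\sum b\otimes c.
\end{equation}
For $t\in\R$ we define
$$
\scrT_{j,t}\,a:=\partial_ja+a(t-Z)^{-1}\partial_jZ.
$$
Here and below, an operator written to the left of a tensor multiplies its first leg.

\begin{lem}\label{derivative}
Let $K\subset O\subset\R$ with $K$ compact and $O$ open, and let $\eta\in\I_K(Z)L^2$. Write $\partial_jZ=\sum b\otimes c$. Then
\begin{equation}\label{sylvester}
\I_{O^c}(Z)D_j\eta=\int_K(t-Z)^{-1}\I_{O^c}(Z)\sum b\,\psi_t(\eta c)\,dt.
\end{equation}
If $a\in\calA$ and $r\in\calM$ satisfy $ra\,\I_O(Z)=0$, then $t\mapsto ra(t-Z)^{-1}$ is a norm continuous map $K\to\calM$, and
\begin{equation}\label{derivformula}
rD_j(a\eta)=\int_K\big(\id\otimes\psi_t(\eta\,\cdot\,)\big)(r\scrT_{j,t}\,a)\,dt.
\end{equation}
\end{lem}
\begin{proof}
Each side of \eqref{sylvester} defines a bounded operator $T:\I_K(Z)L^2\to\I_{O^c}(Z)L^2$. By \eqref{comm}, both satisfy $TZ-ZT=\I_{O^c}(Z)[D_j,Z]$. The restrictions of $Z$ to the two spaces have disjoint spectra, so this equation has only one solution. For the second assertion, use $ra=ra\,\I_{O^c}(Z)$ and insert \eqref{comm} and \eqref{sylvester} in $rD_j(a\eta)=r[D_j,a]\eta+raD_j\eta$.
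\end{proof}

\section{The case of two primitive polynomials}

In this section $Z$ and $\tilde Z$ are primitive, and the objects attached to $\tilde Z$ carry a tilde. For $y\in L^2$, let $\nu_y$ be the spectral measure of $y$ for left multiplication by $Z$ and right multiplication by $\tilde Z$, so that
$$
\nu_y(B\times\tilde B)=\|\I_B(Z)\,y\,\I_{\tilde B}(\tilde Z)\|_2^2.
$$
Our goal is to find the singular part of $\nu_y$ when $y$ is a polynomial. We begin with the linear relations over $W^*(Z)$.

\begin{lem}\label{null}
Let $a_1,\dots,a_k\in\calA$, and let $g_1,\dots,g_k$ be bounded Borel functions with $\sum_la_lg_l(Z)=0$. Then $\sum_lg_l(t)a_l\in\calA(Z-t)$ for $\mu$-almost every $t$. Consequently, for every finite $\calW\subset\calB_Z$, the matrix
\begin{equation}\label{gram}
G(t):=\big(\psi_t(w^*w')/\rho(t)\big)_{w,w'\in\calW}
\end{equation}
is positive definite for $\mu$-almost every $t$.
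\end{lem}
\begin{proof}
Let $s_j$ be the last letter of the leading word of $Z$. Put
$$
a_t:=\sum_lg_l(t)a_l,\qquad c_t:=(\id\otimes\psi_t)\partial_jZ,\qquad c_t':=(\id\otimes\psi_t)\partial_ja_t.
$$
If $\rho(t)>0$, then $c_t$ is nonzero of degree $\deg Z-1$.

Take a compact interval $K$ inside an open interval $O$, both with rational endpoints. Let $1-r$ be the join of the range projections of the $a_l\I_O(Z)$, so that $\tau(1-r)\le k\mu(O)$. For a bounded Borel function $h$ supported in $K$, apply \eqref{derivformula} to $a_l$ and $(g_lh)(Z)$, and sum over $l$. This gives
$$
0=\int_Kh(t)\,r\{c_t'+a_t(t-Z)^{-1}c_t\}\,dt.
$$
Hence $c_t'+a_t(t-Z)^{-1}c_t$ has rank at most $k\mu(O)$ for almost every $t\in K$. Since $\mu$ has no atoms, shrinking the intervals shows that $c_t'=a_t(Z-t)^{-1}c_t$ almost everywhere. The matrix below therefore has rank one, and \ref{F5} gives a factorization over $\calA$:
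$$
\begin{pmatrix}Z-t&c_t\\a_t&c_t'\end{pmatrix}=\begin{pmatrix}p_1\\p_2\end{pmatrix}\begin{pmatrix}q_1&q_2\end{pmatrix}.
$$
By \ref{F1} we may assume that $Z-t=p_1q_1$ is irreducible. If $q_1$ were a scalar, then $c_t\in(Z-t)\calA$, which is impossible by degree when $\rho(t)>0$. Thus $p_1$ is a scalar and $a_t\in\calA(Z-t)$.

Suppose that $G(t)$ is singular on a set of positive $\mu$-measure. Choose a measurable unit null vector $(g_w(t))_w$ on that set, and put $g_w=0$ elsewhere. Then $\|\sum_ww\,g_w(Z)\|_2=0$, which contradicts the first assertion.
\end{proof}

The next lemma is algebraic. Its second paragraph follows the proof of \cite[Theorem 4.3]{Vo20}.

\begin{lem}\label{algebra}
Let $\Sigma\subset\R$ be infinite and let $\theta:\Sigma\to\R$ be injective. Suppose that for each $t\in\Sigma$ there is a nonzero $v_t\in\calA$ with
$$
\deg v_t<\deg Z,\qquad v_t(\tilde Z-\theta(t))\in(Z-t)\calA.
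$$
Then $Z$ and $\tilde Z$ are related. If $Z=\tilde Z$, then $v_t$ is a scalar for all but finitely many $t\in\Sigma$.
\end{lem}
\begin{proof}
After removing finitely many $t$, both $f:=Z-t$ and $g:=\tilde Z-\theta(t)$ are irreducible. By \ref{F2}, the right ideal $v_t\calA+f\calA$ is principal. It strictly contains $f\calA$, so it is $\calA$. The right ideal $\{a:v_ta\in f\calA\}$ is principal, proper and contains $g$, so it is $g\calA$. Hence $a\mapsto v_ta$ induces an isomorphism $\calA/g\calA\to\calA/f\calA$, and $f\oplus1=V_1(g\oplus1)V_2$ as in \ref{F2}. The polynomials $\det V_i(Y)$ have no zeros on $M_N(\C)^d$, so they are constant. Evaluating them at $Y=0$, we find $\kappa_t\ne0$ such that
\begin{equation}\label{det}
\det(Z(Y)-t)=\kappa_t^N\det(\tilde Z(Y)-\theta(t)),\qquad N\ge1,\ Y\in M_N(\C)^d.
\end{equation}
Apply \ref{F3} to the highest homogeneous parts of $Z$ and $\tilde Z$, and compare the terms of highest degree in \eqref{det} for two large consecutive $N$. It follows that $\kappa_t=\kappa$ does not depend on $t$, and that $\kappa=1$ if $Z=\tilde Z$. Taking $N=1$ and $Y=0$ gives $t=\kappa\theta(t)+b$ with $b=Z(0)-\kappa\tilde Z(0)$. In particular, $\kappa$ and $b$ are real.

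Put $\hat Z:=\kappa\tilde Z+b$. The equation $v(\hat Z-t)=(Z-t)v'$, with $\deg v<\deg Z$ and $\deg v'<\deg\hat Z$, is a finite linear system whose coefficients are polynomial in $t$. It has nonzero solutions for infinitely many $t$, so it has a nonzero solution in $\calA[t]$, say with $v=\sum_kt^kv^{(k)}\ne0$. The map $t^ka\mapsto Z^ka$ from $\calA[t]$ to $\calA$ annihilates $(Z-t)\calA[t]$. Applying it gives $u\hat Z=Zu$ for $u:=\sum_kZ^kv^{(k)}$. The nonzero summands of $u$ have distinct degrees, so $u\ne0$.

If $Z=\tilde Z$, then $\theta(t)=t$ and $f=g$. The argument of the first paragraph shows that every nonzero endomorphism of $\calA/f\calA$ is invertible. A complex division algebra of countable dimension is $\C$. Hence $v_t\in\C+f\calA$, and $v_t\in\C$ by degree.
\end{proof}

\begin{lem}\label{intertwiner}
Let $\theta$ be a real $C^1$ function on a compact interval $I$ such that $\theta'$ has no zeros. Let $v\in\calM$ satisfy
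\begin{equation}\label{intertwine}
v=\I_I(Z)v,\qquad\I_B(Z)v=v\,\I_{\theta(B)}(\tilde Z)\quad\text{for all Borel }B\subset I.
\end{equation}
If $Z$ and $\tilde Z$ are unrelated, then $v=0$. If $Z=\tilde Z$, then $v\in W^*(Z)$.
\end{lem}
\begin{proof}
Write $\tilde t:=\theta(t)$. By \eqref{intertwine} and traciality,
\begin{equation}\label{change}
\psi_t(vy)=|\theta'(t)|\,\tilde\psi_{\tilde t}(yv),\qquad y\in\calA,
\end{equation}
for almost every $t\in I$. Only countably many densities occur below. We take $t$ in the interior of $I$ such that $t$ and $\tilde t$ are Lebesgue points of all of them. Put $I^+:=[t+\epsilon,t+2\epsilon]$, $I^-:=[t-2\epsilon,t-\epsilon]$, $p^\pm:=\I_{I^\pm}(Z)$ and $q^\pm:=\I_{\theta(I^\pm)}(\tilde Z)$. For words $a,y$ and $x\in\calM$, define
$$
\Delta_\epsilon(x):=\epsilon^{-1}\tau\big(y\,p^+[D_j,x](q^-a)\big).
$$

We first show that $\Delta_\epsilon(v)\to0$ as $\epsilon\to0$. If $x\in\calA$, then $\Delta_\epsilon(x)=O(\epsilon)$ by \eqref{comm}. For general $x$,
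$$
|\Delta_\epsilon(x)|\le\epsilon^{-1}\|a\|\|y\|\big(\|p^+\|_2\|xq^-\|_2+\|p^+x\|_2\|q^-\|_2\big),
$$
and the right-hand side tends to
$$
\|a\|\|y\|\,|\theta'(t)|^{1/2}\Big\{\big(\rho(t)\tilde\psi_{\tilde t}(x^*x)\big)^{1/2}+\big(\tilde\rho(\tilde t)\psi_t(xx^*)\big)^{1/2}\Big\}.
$$
Choose $x_k\in v+\calA$ with $\sum_k\|x_k\|_2^2<\infty$. Then $\tilde\psi_{\tilde t}(x_k^*x_k)$ and $\psi_t(x_kx_k^*)$ tend to zero almost everywhere. Thus $\Delta_\epsilon(v)\to0$ for almost every $t$.

Next we compute this limit in another way. Since $p^\pm v=vq^\pm$,
$$
\Delta_\epsilon(v)=\epsilon^{-1}\tau\big(yp^+D_j(p^-va)\big)-\epsilon^{-1}\tau\big(yvq^+D_j(q^-a)\big).
$$
Write $\partial_jZ=\sum_bb\otimes c_b$ and $\partial_j\tilde Z=\sum_c\tilde b_c\otimes c$, where $b$ and $c$ run over the words of length less than $\deg Z$ and $\deg\tilde Z$, respectively. By \eqref{sylvester}, the first term is
$$
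\epsilon^{-1}\sum_b\int_{I^+}\int_{I^-}\frac{\psi_{t_1}(by)\,\psi_{t_2}(vac_b)}{t_2-t_1}\,dt_2\,dt_1\ \longrightarrow\ -\kappa_0\sum_b\psi_t(by)\,\psi_t(vac_b),
$$
where $\kappa_0:=\int_1^2\int_1^2(t_1+t_2)^{-1}dt_1dt_2>0$. In the same way, the subtracted term tends to $-\kappa_0\theta'(t)\sum_c\tilde\psi_{\tilde t}(\tilde b_cyv)\tilde\psi_{\tilde t}(ac)$. With \eqref{change} we obtain
\begin{equation}\label{symbol}
\sum_c\tilde\psi_{\tilde t}(ac)\,\psi_t(v\tilde b_cy)=\mathrm{sgn}(\theta')\sum_b\psi_t(vac_b)\,\psi_t(by)
\end{equation}
for almost every $t\in I$ and all words $a,y$.

Choose $j$ and $c_0$ such that $s_jc_0$ is the leading word of $\tilde Z$. Then $\tilde b_{c_0}$ is a nonzero scalar. Let $a$ run over the same words as $c$. By Lemma \ref{null}, the matrix $(\tilde\psi_{\tilde t}(ac))_{a,c}$ is invertible for almost every $t$ with $\tilde\rho(\tilde t)>0$. Solving \eqref{symbol}, we find Borel functions $g_b$, independent of $y$, such that
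$$
\psi_t(vy)=\sum_bg_b(t)\psi_t(by).
$$
Where $\tilde\rho(\tilde t)=0$, this holds almost everywhere with $g_b=0$, by \eqref{change}. As $\calA$ is dense in $L^2$, it follows that
\begin{equation}\label{vpoly}
\I_B(Z)v=\sum_b(\I_Bg_b)(Z)\,b
\end{equation}
for every Borel set $B\subset I$ on which the $g_b$ are bounded.

Put $v_t:=\sum_bg_b(t)b$. Insert \eqref{vpoly} in $\I_B(Z)v\tilde Z=(\I_B\theta)(Z)v$ and apply Lemma \ref{null} to the adjoint identity. This gives $v_t(\tilde Z-\theta(t))\in(Z-t)\calA$ for $\mu$-almost every $t\in I$. By Lemma \ref{algebra}, $v_t$ is zero $\mu$-almost everywhere in the unrelated case, and a scalar $\mu$-almost everywhere if $Z=\tilde Z$. The assertion follows from \eqref{vpoly}.
\end{proof}

The next proof uses a two-variable version of the algebraicity argument in \cite[Section 5]{SS15}.

\begin{lem}\label{ac}
Let $y\in\calA$. If $Z$ and $\tilde Z$ are unrelated, then $\nu_y\ll\mu\otimes\tilde\mu$. If $Z=\tilde Z$, then $\nu_{y-E_Z(y)}\ll\mu\otimes\mu$.
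\end{lem}
\begin{proof}
The Cauchy transform of $\nu_y$ is
$$
F(z_1,z_2)=\tau\big(y^*(z_1-Z)^{-1}y\,(z_2-\tilde Z)^{-1}\big).
$$
Replacing every $s_j$ by $\lambda s_j$ gives a function $F(z_1,z_2,\lambda)$, holomorphic for $|\lambda|<2$ and large $|z_1|,|z_2|$. The expression inside $\tau$ is a rational non-commutative power series over the field $\C(z_1,z_2)$. By the Kleene--Sch\"utzenberger theorem \cite[Chapter 1]{BR11}, there are square matrices $A_j$ over this field such that the Taylor series of $F$ in $\lambda$ is a $\C(z_1,z_2)$-linear combination of the entries of
$$
R:=(\id\otimes\tau)\Big(1-\lambda\sum_jA_j\otimes s_j\Big)^{-1}.
$$
The formula for semicircular moments in terms of non-crossing pairings gives $R=1+\lambda^2\sum_jA_jRA_jR$. The Jacobian determinant of this system in the entries of $R$ is $1+O(\lambda)$, hence nonzero. The entries are therefore algebraic over $\C(z_1,z_2,\lambda)$. So $Q(z_1,z_2,\lambda,F)=0$ for a nonzero polynomial $Q$, which we may take not divisible by $\lambda-1$. Setting $\lambda=1$ and continuing analytically, we obtain a nontrivial polynomial equation for $F(z_1,z_2)$ on $(\C\setminus\R)^2$. Let $q(z_1,z_2)$ be its leading coefficient.

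Near a point of $\R^2$ where $q\ne0$, the function $F$ is bounded. The two-variable Poisson integral of $\nu_y$ is a linear combination of four values of $F$, so $\nu_y$ has a bounded density near that point. Hence the singular part of $\nu_y$ is carried by $\{q=0\}\cap\R^2$. This set is covered by countably many horizontal lines, vertical lines and graphs of functions $\theta$ as in Lemma \ref{intertwiner}. The lines are null, because the marginals of $\nu_y$ are absolutely continuous.

Let $\zeta$ be the spectral component of $y$ on one of the graphs. It satisfies \eqref{intertwine}, so $|\zeta|$ commutes with $\tilde Z$, and the bounded operators $\zeta\,\I_{[0,k]}(|\zeta|)$ also satisfy \eqref{intertwine}. By Lemma \ref{intertwiner}, $\nu_y$ has no singular part in the unrelated case. If $Z=\tilde Z$, the singular component of $y$ lies in $L^2(W^*(Z))$. Every vector of this space has spectral measure on the diagonal, so the singular component equals $E_Z(y)$. Finally, all these measures are carried by $\{\rho>0\}\times\{\tilde\rho>0\}$, where Lebesgue measure is equivalent to $\mu\otimes\tilde\mu$.
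\end{proof}

\section{The general case}

Let $\calH$ be a separable infinite-dimensional Hilbert space and $\calW$ a finite set. Operators on $\calH$ act on $\calH^\calW$ coordinatewise. We write $\pi_F$ for the orthogonal projection onto a subspace $F$, and $\pi_e:=\pi_{\C e}$.

\begin{lem}\label{spread}
Let $(\Omega,\mu)$ be a finite measure space, and let $\omega\mapsto V(\omega)\subset\calH^\calW$ be a measurable family of subspaces of dimension at most $n$. Assume that for all $L\in\N$ and $\eta>0$ there is $\delta\in(0,1)$ such that, for every subspace $F\subset\calH$ with $\dim F\le L$,
\begin{equation}\label{nonconc}
\mu\{\omega:\|(1-\pi_F)x\|<\delta\text{ for some unit vector }x\in V(\omega)\}\le\eta.
\end{equation}
Then for every $\epsilon>0$ there is a bounded invertible operator $S$ on $\calH$ such that
\begin{equation}\label{spreadout}
\int_\Omega\Tr\big(\pi_{SV(\omega)}\,\pi_e\big)\,d\mu(\omega)\le\epsilon\qquad\text{for all unit vectors }e\in\calH.
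\end{equation}
\end{lem}
\begin{proof}
Let $H(S)$ be the integral over $\Omega$ of the logarithm of the determinant of the compression of $S^*S$ to $V(\omega)$. Suppose that \eqref{spreadout} fails for $S$ and $e$. Replacing $S$ by $(1-\frac12\pi_e)^{1/2}S$ multiplies the determinant by that of the compression of $1-\frac12\pi_e$ to $SV(\omega)$. This factor is at most $\exp(-\frac12\Tr(\pi_{SV(\omega)}\pi_e))$, so $H$ decreases by at least $\epsilon/2$.

If the lemma is false, we can start from $S=1$ and repeat this step any number $N$ of times. Then $H(S)\le-N\epsilon/2$. The operator $Q:=S^*S$ satisfies $0<Q\le1$, differs from $1$ by a finite rank operator, and has determinant $2^{-N}$. Let $F$ be spanned by eigenvectors for its $L$ smallest eigenvalues. Then $Q\ge2^{-N}$ and $Q\ge2^{-N/L}(1-\pi_F)$. Using the first bound on the set in \eqref{nonconc} and the second on its complement, we get
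$$
H(S)\ge2n\mu(\Omega)\log\delta-nN\Big(\frac{\mu(\Omega)}L+\eta\Big)\log2.
$$
Choose $L$ and $\eta$ with $n(\mu(\Omega)/L+\eta)\le\epsilon/2$. Since $\log2<1$, the two bounds on $H(S)$ are incompatible for large $N$.
\end{proof}

Now let $Z_1,\dots,Z_m$ be pairwise unrelated primitive elements, $N_1,\dots,N_m$ a partition of $\{1,\dots,n\}$, and $u_1,\dots,u_n$ arbitrary nonzero elements of $\calA$. Define $\mu_\alpha$ and $\rk_\alpha$ as in Section 1. For $i\in N_\alpha$, put $Z_{(i)}:=Z_\alpha$ and $\mu_{(i)}:=\mu_\alpha$. For Borel sets $B_1,\dots,B_n\subset\R$, define
$$
\Lambda(B_1,\dots,B_n):=\dim\overline{\sum_{i=1}^nu_i\,\I_{B_i}(Z_{(i)})L^2}.
$$

\begin{thm}\label{join}
For all Borel sets $B_1,\dots,B_n$,
$$
\Lambda(B_1,\dots,B_n)=\min\Big\{1,\ \sum_{\alpha=1}^m\int_\R\rk_\alpha\big(\{i\in N_\alpha:t\in B_i\}\big)\,d\mu_\alpha(t)\Big\}.
$$
\end{thm}
\begin{proof}
\emph{Step 1: reduction.} For $J\subset N_\alpha$, let $B_J$ be the set of $t$ with $\{i\in N_\alpha:t\in B_i\}=J$. Choose a maximal $J_0\subset J$ such that $(u_l)_{l\in J_0}$ is independent over $\C[Z_\alpha]$. For $i\in J\setminus J_0$ there is a relation $u_ig(Z_\alpha)=\sum_{l\in J_0}u_lg_l(Z_\alpha)$ with polynomials $g\ne0$ and $g_l$. Since $g(Z_\alpha)$ has dense range, removing $B_J$ from $B_i$ changes neither side of the formula. We may thus assume that $(u_i)_{i\in N_\alpha,\,t\in B_i}$ is independent for all $\alpha$ and $t$. The right-hand side is then $\min\{1,\sum_i\mu_{(i)}(B_i)\}$, which is clearly an upper bound for $\Lambda$.

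Suppose that $\Lambda$ is strictly smaller. Changing one $B_i$ by a set of $\mu_{(i)}$-measure $\eta$ changes $\Lambda$ by at most $\eta$. Hence there are compact sets $K_i\subset B_i$ and open sets $O_i\supset B_i$ with
\begin{equation}\label{defect}
\Lambda(K_1,\dots,K_n)<\sum_i\mu_{(i)}(K_i),\qquad\Lambda(O_1,\dots,O_n)<1.
\end{equation}
For $\omega=(\alpha,t)$ put $J(\omega):=\{i\in N_\alpha:t\in K_i\}$. Let $\Omega$ be the set of $\omega$ with $J(\omega)\ne\emptyset$, with the measure $\mu$ which equals $\mu_\alpha$ on the $\alpha$-th part. Let $\calW_\alpha$ be the set of words in $\calB_{Z_\alpha}$ of length at most $\max\{\deg Z_\alpha,\max_i\deg u_i\}$, and put $\calW:=\bigcup_\alpha\calW_\alpha$. Shrinking the $K_i$ slightly preserves \eqref{defect}. By Section 2 and Lemma \ref{null}, we can therefore arrange that, for some $\gamma_0>0$ and all $\omega=(\alpha,t)\in\Omega$:
\begin{enumerate}[label=(\alph*)]
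\item\label{a} the vectors $u_i[t]$, $i\in J(\omega)$, are linearly independent;
\item\label{b} the matrix $G(\omega)$ given by \eqref{gram} for $Z_\alpha$ and $\calW_\alpha$ satisfies $G(\omega)\ge\gamma_0$.
\end{enumerate}
By \eqref{defect}, there is a nonzero projection $r\in\calM$ with $ru_i\I_{O_i}(Z_{(i)})=0$ for all $i$, and
$$
\calK:=\Big\{\xi\in\calE:\sum_iu_i\xi_i=0\Big\},\qquad\text{where }\calE:=\bigoplus_i\I_{K_i}(Z_{(i)})L^2,
$$
has positive dimension. We shall show that $\dim\calK=0$.

\smallskip
\emph{Step 2: new relations.} Put $\calH:=(L^2)^d$. For $i\in N_\alpha$ and $t\in K_i$, form $(r\scrT_{j,t}\,u_i)_{j=1}^d\in\calH\otimes\calA$ with respect to $Z_\alpha$, and replace every second leg $c$ by $c[t]$. The result has the form
$$
\sum_{w\in\calW_\alpha}h_{i,w}(t)\otimes w
$$
with continuous functions $h_{i,w}:K_i\to\calH$. We put $h_{i,w}(t):=0$ if $t\notin K_i$ or $w\in\calW\setminus\calW_\alpha$. For $e\in\calH$, define
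$$
T_e\xi:=\sum_{i,w}w\,\langle h_{i,w},e\rangle(Z_{(i)})\,\xi_i,\qquad\xi\in\calE.
$$
Let $\xi\in\calK$ and $y\in\calA$. Applying \eqref{derivformula} to each term of $rD_j(\sum_iu_i\xi_iy)=0$, for all $j$, gives
$$
\sum_{i,w}\int_{K_i}h_{i,w}(t)\,\psi^{(i)}_t(\xi_iyw)\,dt=0,
$$
where $\psi^{(i)}$ is attached to $Z_{(i)}$. The inner product of the left-hand side with $e$ is $\tau((T_e\xi)y)$. Therefore
\begin{equation}\label{relations}
T_e\calK=0\qquad\text{for all }e\in\calH.
\end{equation}

\smallskip
\emph{Step 3: independence at distinct points.} For $\omega=(\alpha,t)$, define
$$
\beta(\omega):\C^{J(\omega)}\to\calH^\calW,\qquad\beta(\omega)x:=\Big(\sum_ix_ih_{i,w}(t)\Big)_{w\in\calW},
$$
and let $V(\omega)$ be its range. Fix $\alpha$ and write $Z=Z_\alpha$. Let $s_jc_0$ be the leading word of $Z$, with coefficient $\lambda\ne0$, and let $\ell:\calH^\calW\to\calH$ be the $c_0$-coordinate. We claim that, for distinct points $\omega_l=(\alpha,t_l)$, $0\le l\le L$, the map
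\begin{equation}\label{injective}
(x^0,\dots,x^L)\longmapsto\sum_l\ell\big(\beta(\omega_l)x^l\big)
\end{equation}
is injective. Put $v_l:=\sum_ix_i^lu_i$. The $j$-th component of the image is
$$
r\Big\{a+\lambda\sum_lv_l(t_l-Z)^{-1}\Big\}
$$
for some $a\in\calA$. Suppose that it vanishes. Multiplying on the right by $\prod_l(t_l-Z)$ and using \ref{F4} and $r\ne0$, we get
$$
a\prod_l(t_l-Z)+\lambda\sum_lv_l\prod_{l'\ne l}(t_{l'}-Z)=0.
$$
Applying $[t_l]$ gives $v_l[t_l]=0$, so $x^l=0$ by \ref{a}. This proves the claim. In particular, each $\beta(\omega)$ is injective, and
$$
\sigma(\omega_0,\dots,\omega_L):=\min\Big\{\Big\|\sum_l\ell(y_l)\Big\|:y_l\in V(\omega_l),\ \sum_l\|y_l\|^2=1\Big\}>0.
$$

We now verify \eqref{nonconc}. Let $\dim F\le L$, and let $A$ be the $\alpha$-th part of the set in \eqref{nonconc}. For distinct $\omega_0,\dots,\omega_L\in A$, take unit vectors $y_l\in V(\omega_l)$ with $\|(1-\pi_F)y_l\|<\delta$. The $L+1$ vectors $\pi_F\ell(y_l)$ are linearly dependent, so $\sigma(\omega_0,\dots,\omega_L)\le\delta\sqrt{L+1}$. As $\mu_\alpha$ has no atoms,
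$$
\mu(A)^{L+1}\le\mu_\alpha^{\otimes(L+1)}\big\{\sigma\le\delta\sqrt{L+1}\big\}.
$$
The right-hand side does not depend on $F$ and tends to zero with $\delta$. Summing over $\alpha$ gives \eqref{nonconc}.

\smallskip
\emph{Step 4: recombination.} Fix $\epsilon>0$ and take $S$ from Lemma \ref{spread}. Write the polar decomposition $S\beta(\omega)=\hat\beta(\omega)C(\omega)$, where $\hat\beta(\omega)$ is an isometry and $C(\omega)$ is positive definite. Let $\hat h_{i,w}(t)\in\calH$ be the entries of $\hat\beta(\omega)$, extended by zero outside $K_i$. Put
$$
k_{iw,i'w'}(t,t'):=\langle\hat h_{i',w'}(t'),\hat h_{i,w}(t)\rangle.
$$
We have $\|\hat h_{i,w}(t)\|\le1$, and \eqref{spreadout} gives $\int|\langle\hat h_{i,w},e\rangle|^2d\mu_{(i)}\le\epsilon\|e\|^2$ for all $e\in\calH$. Hence
\begin{equation}\label{kernel}
|k_{iw,i'w'}|\le1,\qquad\iint|k_{iw,i'w'}|^2\,d\mu_{(i)}\,d\mu_{(i')}\le\epsilon.
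\end{equation}

Define $\hat T_e$ like $T_e$, with $\hat h$ in place of $h$. By functional calculus, $C(\omega)$ defines a bounded injective right $\calM$-module map $C:\calE\to\calE$, and $\hat T_eC=T_{S^*e}$. Let $q$ be the projection onto the closure of $C\calK$. Then $(\Tr\otimes\tau)(q)=\dim\calK$, and $\hat T_eq=0$ by \eqref{relations}. Let $e$ run over an orthonormal basis of $\calH$ and put
$$
\Gamma:=\sum_e\hat T_e^*\hat T_e\in M_n(\calM).
$$
The sum converges strongly because $\sum_e|\langle\hat h_{i,w}(t),e\rangle|^2\le1$, and $\Gamma q=0$. As vectors of $L^2$, the entries of $\Gamma$ are
$$
\Gamma_{ii'}=\sum_{w,w'}k_{iw,i'w'}\cdot(w^*w'),
$$
where a function of $(t,t')$ acts through left multiplication by $Z_{(i)}$ and right multiplication by $Z_{(i')}$.

If $i$ and $i'$ lie in the same $N_\alpha$, write $w^*w'=E_{Z_\alpha}(w^*w')+y$. Otherwise put $y:=w^*w'$. This splits $\Gamma$ as $\Gamma_0+\Gamma_1$, where $\Gamma_0$ collects the conditional expectations. The operator $\Gamma_0$ is given by the matrix function $\hat\beta(\omega)^*(1\otimes G(\omega))\hat\beta(\omega)$, so $\Gamma_0\ge\gamma_0$ on $\calE$ by \ref{b}. Consequently $\gamma_0q\le q\Gamma_0q=-q\Gamma_1q$, and
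\begin{equation}\label{final}
\gamma_0^2\dim\calK\le(\Tr\otimes\tau)(\Gamma_1^*\Gamma_1).
\end{equation}

The entries of $\Gamma_1$ are finite sums of vectors $k\cdot y$, where $k$ satisfies \eqref{kernel}. The finitely many vectors $y$ do not depend on $\epsilon$. By Lemma \ref{ac}, each $\nu_y$ has an integrable density $g_y$ with respect to $\mu_{(i)}\otimes\mu_{(i')}$. Thus
$$
\|k\cdot y\|_2^2=\iint|k|^2g_y\,d\mu_{(i)}\,d\mu_{(i')}\le\epsilon^{1/2}+\iint_{\{g_y>\epsilon^{-1/2}\}}g_y\,d\mu_{(i)}\,d\mu_{(i')}\xrightarrow{\epsilon\to0}0.
$$
Now \eqref{final} gives $\dim\calK=0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Put $B_i:=\{t:f_i(t)>x\}$. Since $u_i$ has dense range, \eqref{normalform} shows that $\I_{(x,\infty)}(X_i)$ is the range projection of $u_i\I_{B_i}(Z_{(i)})$. Hence $1-\scrF_{X_1\lor\dots\lor X_n}(x)=\Lambda(B_1,\dots,B_n)$, and Theorem \ref{join} gives \eqref{mainformula}. If the $P_i$ are pairwise unrelated, then each $N_\alpha$ is a singleton $\{i\}$, and its integral is $\mu_{(i)}(B_i)=1-\scrF_{X_i}(x)$.
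\end{proof}

\begin{remark}\label{two}
For $n=2$, formula \eqref{freemax} holds whenever $P_1P_2\ne P_2P_1$. Only the related case needs an argument. There we may normalize the roots $Q_1,Q_2$ so that $Q_iu_i=u_iZ$. A dependence $u:=u_1g_1(Z)=u_2g_2(Z)\ne0$ would give $Q_1u=uZ=Q_2u$. Then $Q_1=Q_2$, and $P_1$ would commute with $P_2$. Taking indicator functions for the $\phi_i$, we see that two self-adjoint polynomials in $\calA$ either commute or have all their spectral projections in general position.
\end{remark}

\section{Rates of convergence and examples}

Semicircular families are centered in this section. Every finite semicircular family can be realized by real linear forms in a free semicircular system, so Theorem \ref{main} applies to it.

\begin{cor}\label{rates}
Let $\phi:\R\to\R$ be Borel, and assume one of the following.
\begin{enumerate}[label=\textup{(\roman*)}]
\item $X_i=\phi(g_i)$, where $\{g_i\}_i$ is a semicircular family with $\tau(g_i^2)=1$ and $|\tau(g_ig_j)|<1$ for $i\ne j$.
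\item $X_i=\phi(P(g_i,\dots,g_{i+k}))$, where $P$ is a nonconstant self-adjoint polynomial and $\{g_i\}_i$ is a stationary semicircular sequence whose finite covariance matrices are nonsingular.
\end{enumerate}
Let $U:=\scrF_{X_1}$ and define $W_n$ by \eqref{Wn}. Then, for all $n\in\N$,
$$
\scrF_{W_n}=U^{\fmax n}(a_n\cdot+b_n).
$$
In particular, $d_K(\scrF_{W_n},\Psi_\gamma)$ is the same as for a free sample with distribution function $U$.
\end{cor}
\begin{proof}
Every basis of the linear span of $s_1,\dots,s_d$ generates $\calA$ freely, and the degree in one basis element is additive on products. So \eqref{related} forces $Z$ and $\tilde Z$ to involve the same basis elements. A polynomial also involves the same basis elements as its root. In case (i), any two of the $g_i$ are part of a basis. In case (ii), $g_1,\dots,g_{n+k}$ are part of a basis, and distinct shifts of $P$ involve distinct sets of them. In both cases the polynomials are pairwise unrelated, and Theorem \ref{main} applies.
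\end{proof}

\begin{example}
In either case of Corollary \ref{rates}, \ref{F4} allows us to choose $\phi$ such that $U=\Phi_\gamma$. Take $(a_n,b_n)=(1,\log n)$ if $\gamma=0$, and $(a_n,b_n)=(n^{1/\gamma},0)$ otherwise. The estimates of Ueda \cite[Examples 3.4, 4.4 and 5.4]{U21} give
$$
d_K(\scrF_{W_n},\Psi_\gamma)\le\frac1n,\qquad n\in\N,
$$
for every covariance allowed in the corollary.
\end{example}

\begin{example}
Take $\phi(t)=t$ in case (i). The semicircle law satisfies
$$
1-U(2-y)=\frac2{3\pi}y^{3/2}\Big(1-\frac3{40}y+O(y^2)\Big),\qquad y\downarrow0.
$$
With $a_n=(3\pi/(2n))^{2/3}$ and $b_n=2$, we get, uniformly for $0\le y\le1$,
$$
\scrF_{W_n}(-y)-\Psi_{-3/2}(-y)=\frac3{40}a_ny^{5/2}+O(a_n^2).
$$
For $y\ge1$ the difference is nonnegative and nonincreasing, and for $y\le0$ it is zero. Therefore
$$
d_K(\scrF_{W_n},\Psi_{-3/2})=\frac3{40}\Big(\frac{3\pi}{2n}\Big)^{2/3}+O(n^{-4/3}).
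$$
This covers $X_i=s_1\cos\vartheta_i+s_2\sin\vartheta_i$ for any distinct angles $\vartheta_i\in[0,\pi)$. If $s_1,s_2$ were classical Gaussian variables, all the maxima would be bounded by the single random variable $(s_1^2+s_2^2)^{1/2}$.
\end{example}

The next example shows that Remark \ref{two} does not extend to four variables.

\begin{example}\label{cluster}
Let $k\ge1$. For $\sigma\in\{1,-1\}^k$, put
$$
b_\sigma:=\prod_{l=1}^k\big(s_1+\sqrt{-1}\,\sigma_l\,l\big),\qquad X_\sigma:=b_\sigma s_2b_\sigma^*.
$$
Each $X_\sigma$ has degree one in $s_2$ and is therefore primitive. No two are affine functions of each other, so no two commute, by \ref{F1}. Let $b$ and $Z$ be the elements $b_\sigma$ and $X_\sigma$ for $\sigma=(1,\dots,1)$. Since $b_\sigma^*b_\sigma=b^*b$,
$$
X_\sigma u_\sigma=u_\sigma Z,\qquad u_\sigma:=b_\sigma s_2b^*.
$$
Hence all $X_\sigma$ have the distribution function $U:=\scrF_Z$. The $b_\sigma$ span the polynomials in $s_1$ of degree at most $k$. The elements $s_1^ls_2b^*$, $0\le l\le k$, are independent over $\C[Z]$, since the first letter $s_2$ occurs at different positions. The family $(u_\sigma)_\sigma$ thus has rank $k+1$, and Theorem \ref{main} gives
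$$
\scrF_{\bigvee_\sigma X_\sigma}=U^{\fmax(k+1)}.
$$
By Remark \ref{two}, the maximum of any two of these $2^k$ variables nevertheless has the distribution function $U^{\fmax2}$.
\end{example}

Finally, the formula passes to matrix models. For a Hermitian matrix, $\scrF$ denotes the empirical distribution function of the eigenvalues.

\begin{cor}
Let $Y^{(N)}$ be $d$-tuples of Hermitian $N\times N$ matrices whose normalized joint moments converge to those of $(s_1,\dots,s_d)$. For nonconstant self-adjoint $P_1,\dots,P_n\in\calA$,
$$
d_K\big(\scrF_{P_1(Y^{(N)})\lor\dots\lor P_n(Y^{(N)})},\ \scrF_{P_1\lor\dots\lor P_n}\big)\xrightarrow{N\to\infty}0.
$$
\end{cor}
\begin{proof}
The limit laws of nonconstant self-adjoint polynomials have compact support and no atoms. By polynomial approximation, the projections $p_i^{(N)}:=\I_{(x,\infty)}(P_i(Y^{(N)}))$ therefore converge in joint moments to $p_i:=\I_{(x,\infty)}(P_i)$. Normalized rank is lower semicontinuous under this convergence. Applied to $\sum_ip_i^{(N)}$, this gives
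$$
\liminf_{N\to\infty}\frac1N\,\mathrm{rank}\bigvee_ip_i^{(N)}\ge\tau\Big(\bigvee_ip_i\Big).
$$
For the same reason, \ref{F4} shows that $a(Y^{(N)})$ has corank $o(N)$ for every nonzero $a\in\calA$.

Here the $f_i$ can be taken to be polynomials with $P_iu_i=u_if_i(Z_{(i)})$, so the sets $B_i=\{f_i>x\}$ are finite unions of intervals. These identities and the relations in the first paragraph of Step 1 of the proof of Theorem \ref{join} hold at $Y^{(N)}$. Repeating that paragraph, with corank $o(N)$ in place of dense range, gives
$$
\frac1N\,\mathrm{rank}\bigvee_ip_i^{(N)}\le\min\Big\{1,\ \sum_\alpha\int\rk_\alpha\big(\{i\in N_\alpha:t\in B_i\}\big)\,d\mu_\alpha(t)\Big\}+o(1).
$$
By Theorem \ref{main}, the minimum equals $\tau(\bigvee_ip_i)$. So the distribution functions converge pointwise. The limit \eqref{mainformula} is continuous, because the $f_i$ are nonconstant polynomials, and hence the convergence is uniform.
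\end{proof}

In particular, the conclusion holds almost surely for independent normalized Wigner matrices whose entries have moments of all orders. Neither unitary invariance nor a density for the entries is needed. The argument gives no rate in $N$.

\end{document}
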